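# Ground States and Optimal Pinwheel Density in the Long-Range Model of Visual Cortical Development near Onset

Claude

*Autonomous unpublished manuscript*

**Orientation maps in the visual cortex of several mammals contain about $\pi$ pinwheels per hypercolumn. A variational model with long-range interactions explains this number as an average over quasiperiodic planforms that have equal energy to leading order. Does optimization itself select $\pi$? We determine the ground states of the model near onset among all statistically homogeneous small-amplitude maps of the plane, with no assumption on their Fourier modes. We assume that nonlocal interactions dominate, and that their range is large and avoids a discrete set of phase boundaries. As the bifurcation parameter tends to zero, the rescaled ground states converge locally, along subsequences, to planforms whose wavevectors are equally spaced and occupy only one half of the critical circle. If the range is then sent to infinity, and finally the counting resolution to zero, their pinwheel density tends to $\sqrt{\pi^2-8}\approx1.37$. A weak breaking of the model's permutation symmetry, of suitable sign and large compared with the bifurcation parameter, changes this limit to exactly $\pi$.**

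## 1 Introduction

The development of cortical circuits is often regarded as an optimization process. Orientation maps allow a quantitative test of this view, because their point defects, the pinwheels, can be counted. In ferret, tree shrew and galago the mean number of pinwheels per hypercolumn is close to $\pi$ [1].

The theory of this number rests on Wolf's long-range interaction model [2]. Its amplitude equations have many quasiperiodic attractors of equal energy. Kaschube, Schnabel and Wolf [3] calculated that, for long interaction range, their pinwheel densities lie between $\sqrt{\pi^2-8}$ and $\pi$, and that a randomly chosen attractor has density close to $\pi$. Later work treated broken shift symmetry [4] and other interaction kernels [5].

These analyses compare prescribed families of planforms at leading order. They leave open whether some other map has lower energy, and what the pinwheel density of an optimal map is. Rigorous work on Swift–Hohenberg quasipatterns establishes their existence [6,7], which does not decide either question. Here we answer both near onset and for long interaction range.

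### 1.1 Orientation maps and pinwheel density

An orientation map is a complex field $z$ on $\mathbb R^2$. The preferred orientation is $\frac12\arg z$, and pinwheels are zeros of $z$. We set the critical wavenumber to $1$, so that the column spacing is $\Lambda=2\pi$.

A *state* is a random map in $H^2_{\rm loc}$ with translation-invariant law. We write $\langle\cdot\rangle$ for the expectation at the origin, $\|f\|_p=\langle|f|^p\rangle^{1/p}$ and $\|f\|=\|f\|_2$. A periodic or quasiperiodic map becomes a state when drawn uniformly from the closure of its translates, and $\langle\cdot\rangle$ is then the spatial mean. States converge if they converge in law for the topology of locally uniform convergence.

The pinwheel density at resolution $h>0$ is
$$\rho_h(z)=\frac{\Lambda^2}{\pi h^2}\,\mathbb P\big(z\text{ has a zero in }|x|\le h\big).$$
If the zeros are isolated and have finite intensity, then $\rho_h$ tends to their mean number per area $\Lambda^2$ as $h\to0$.

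### 1.2 The long-range interaction model

Let $L=1+\nabla^2$, and let $K$ be the Gaussian with $\hat K(k)=e^{-\sigma^2|k|^2/2}$. The model [2,3] is
$$\partial_tz=rz-L^2z-N[z],\qquad N[z]=(g-1)|z|^2z+(2-g)\Big(z\,K*|z|^2+\tfrac12\bar z\,K*z^2\Big).\tag{1}$$
Throughout, $0\le g<1$ is fixed. This is the regime in which the nonlocal term saturates the instability. The energy per area is
$$\mathcal E(z)=\|Lz\|^2-r\|z\|^2+\tfrac12Q(z),\qquad Q(z)=\langle\bar z\,N[z]\rangle .$$

For $g<1$, tall narrow spikes make $\mathcal E$ unbounded below, so an amplitude bound is needed. We fix a small $\delta>0$, independent of $r$, and call a state *admissible* if $|z|\le\delta$ and $\|Lz\|<\infty$. Let $E_r$ be the infimum of $\mathcal E$ over admissible states. By *ground states* we mean any admissible family with
$$\mathcal E(z_r)\le E_r+o(r^3)\qquad(r\downarrow0).$$
This includes all exact minimizers.

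### 1.3 Weakly nonlinear analysis

Directions of wavevectors lie in $\mathbb T=\mathbb R/\pi\mathbb Z$. Two modes at angle $\alpha$ interact through
$$G(\alpha)=g+(2-g)\big(e^{-\sigma^2(1-\cos\alpha)}+e^{-\sigma^2(1+\cos\alpha)}\big).$$
The self-interaction of a mode is $G(0)/2$. We therefore put $G^-(0)=G(0)/2$ and $G^-=G$ elsewhere on $\mathbb T$, and define
$$c_n=\frac1n\sum_{j=0}^{n-1}G^-(j\pi/n).$$

Let $k_j$, $j\in\mathbb Z_{2n}$, be the unit vectors at angles $\alpha_0+j\pi/n$. Choose signs $s_j=\pm1$ with $s_{j+n}=-s_j$, and call $k_j$ *active* if $s_j=1$. A *planform of order $n$* (an essentially complex planform in [2]) is
$$u(x)=\frac1{\sqrt{nc_n}}\sum_{j:\,s_j=1}e^{i(k_j\cdot x+\phi_j)}.\tag{2}$$
The energy of $\sqrt r\,u$ is $-r^2/(2c_n)$ for all signs and phases. A *half-circle planform* is one whose $n$ active wavevectors are consecutive.

We call $\sigma$ *regular* if $n\mapsto c_n$ has a unique minimizer.

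### 1.4 Results

**Theorem 1.** *There is $\sigma_0=\sigma_0(g)$ such that all $\sigma\ge\sigma_0$ outside a discrete set are regular, and for each regular $\sigma\ge\sigma_0$ there is $\delta_0>0$ with the following property. Fix $0<\delta\le\delta_0$, let $n$ minimize $c_n$, and let $z_r$ be ground states. Then the laws of $z_r/\sqrt r$ are tight as $r\to0$, and every limit is almost surely a half-circle planform of order $n$.*

In the next two theorems $\sigma\to\infty$ through regular values, with $\delta\le\delta_0(g,\sigma)$ fixed for each $\sigma$.

**Theorem 2.** *The ground states satisfy*
$$\lim_{h\to0}\ \limsup_{\sigma\to\infty}\ \limsup_{r\to0}\ \big|\rho_h(z_r)-\sqrt{\pi^2-8}\,\big|=0 .$$

The coefficient $\frac12$ in (1) is fixed by a permutation symmetry [2]. Lowering it slightly gives the energy
$$\mathcal E^\varepsilon=\mathcal E-\varepsilon B,\qquad B(z)=\langle\bar z^2\,K*z^2\rangle,\qquad\varepsilon>0 .$$

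**Theorem 3.** *Let $\varepsilon\to0$ and $r/\varepsilon\to0$. Let $z_{r,\varepsilon}$ be admissible, with $\mathcal E^\varepsilon(z_{r,\varepsilon})$ within $o(\varepsilon r^2)$ of the infimum over admissible states. Then*
$$\lim_{h\to0}\ \limsup_{\sigma\to\infty}\ \limsup_{\varepsilon,\,r/\varepsilon\to0}\ \big|\rho_h(z_{r,\varepsilon})-\pi\big|=0 .$$

The next statement shows that these results apply to stationary solutions of the model.

**Proposition 4.** *Let $\sigma,\delta$ be as in Theorem 1, and let $r>0$ and $\varepsilon\ge0$ be small. On any square torus, every minimizer of $\mathcal E^\varepsilon$ subject to $|z|\le\delta$ satisfies $|z|\le Cr^{1/4}$, with $C$ independent of the torus. It is therefore a stationary solution. The minimal energies converge to the infimum over admissible states as the torus grows.*

The proof has three main steps. We first show that equally spaced directions are optimal (Section 2.1). We then turn this fact into an exact decomposition of the energy of an arbitrary state, which yields $E_r$ to order $r^3$ (Sections 2.2–2.4). Finally, we show that at this order the signs $s_j$ form a ferromagnetic Ising chain (Section 2.5).

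## 2 Calculation of ground states

### 2.1 Optimal distribution of directions

For a probability measure $\mu$ on $\mathbb T$ let
$$I(\mu)=\iint G^-(\alpha-\alpha')\,d\mu\,d\mu .$$
The kernel is lower semicontinuous, so $I$ has minimizers. An *$n$-gon* is the uniform measure on a coset of $(\pi/n)\mathbb Z$, and it has $I=c_n$. Let $\mathcal Af(\alpha)=\frac1n\sum_{j<n}f(\alpha+j\pi/n)$.

Put $a_g=(1-g)/(2-g)\in(0,\frac12]$, and define $\beta>5/2$ by
$$a_g=\sum_{k\in\mathbb Z\setminus0}(2\beta k^2-1)e^{-\beta k^2}.\tag{3}$$
This is possible because the right side exceeds $\frac12$ at $\beta=5/2$ and then decreases to $0$. Write $\gamma(x)=e^{-\beta x^2}$.

**Lemma 5.** *For large $\sigma$, every minimizer of $I$ is an $n$-gon, where $\pi\sigma/n\to\sqrt{2\beta}$ as $\sigma\to\infty$. At this minimizer, the Hessian of $I$ on probability measures with $n$ atoms is positive definite modulo rotations. Moreover $\mathcal AG>c_n$ everywhere.*

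*Proof. Step 1: a bound on the line.* We use Hermite interpolation in the manner of Cohn and Kumar [8]. Set
$$p(x)=\frac{\sin^2\pi x}{\pi^2}\Big[\frac{a_g}{x^2}+\sum_{k\ne0}\Big(\frac{\gamma(k)}{(x-k)^2}+\frac{\gamma'(k)}{x-k}\Big)\Big].$$
Then $p(0)=a_g$. Evenness and (3) give $p(x)=O(x^{-4})$.

The function $f(t)=\sum_{k\ge1}(4k^4t-6k^2)e^{-k^2t}$ is a probability density on $(0,\infty)$, and $\int e^{x^2t}f(t)\,dt=(\pi x/\sin\pi x)^2$ for $|x|<1$ [9]. For such $x$, termwise integration and (3) give
$$(\pi x/\sin\pi x)^2p(x)=\int_\beta^\infty e^{x^2(t-\beta)}f(t)\,dt .$$
Subtracting and continuing analytically, we obtain
$$\gamma(x)-p(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2\int_0^\beta e^{x^2(t-\beta)}f(t)\,dt\qquad(x\in\mathbb R).\tag{4}$$
Let $\gamma^-(0)=a_g$ and $\gamma^-=\gamma$ elsewhere. By (4), $\gamma^--p\ge0$, with equality exactly on $\mathbb Z$.

The transform $\hat p(\xi)=\int p(x)e^{-2\pi i\xi x}dx$ vanishes for $|\xi|\ge1$. For $|\xi|<1$ put $y_k=2\pi k(1-|\xi|)$. Transforming termwise and using (3),
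$$\hat p(\xi)=(1-|\xi|)\sum_{k\ne0}\gamma(k)\Big[2\beta k^2\Big(1-\frac{\sin y_k}{y_k}\Big)-(1-\cos y_k)\Big]>0 .$$
Positivity follows from $2\beta>3$ and the elementary inequality $3\sin y/y\le2+\cos y$.

Let $e_0=\hat p(0)=a_g+\sum_{k\ne0}\gamma(k)$. Poisson summation and (4) give
$$\sum_k\gamma(x+k)>\sum_kp(x+k)=e_0\qquad(x\in\mathbb R).\tag{5}$$

*Step 2: minimizers are nearly periodic.* The variable $x=\sigma\alpha/\sqrt{2\beta}$ runs over a circle of length $\ell=\pi\sigma/\sqrt{2\beta}$. Write $G=g+(2-g)\gamma_\sigma$, and similarly for $G^-$. For $|x|\le\ell/2$, the difference $\gamma_\sigma-\gamma$ and its first two derivatives are $O(\sigma^{-2}e^{-cx^2})$. Also $\gamma^-_\sigma(0)=a_g+e^{-2\sigma^2}/2$.

Rescale a minimizer $\mu$ to total mass $\ell$. It minimizes $I_\sigma=\iint\gamma_\sigma^-\,d\mu\,d\mu$. Equation (3) says that $s\mapsto s\big(a_g+\sum_{k\ne0}\gamma(ks)\big)$ is stationary at $s=1$. Comparison with $\lfloor\ell\rfloor$ equal, equally spaced atoms therefore gives $I_\sigma(\mu)\le\ell e_0+O(1/\ell)$.

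In particular, the squared masses of cells of length about $1$ have sum $O(\ell)$. Hence replacing $\gamma^-_\sigma$ by $\gamma^-$ changes the energy by $O(1/\ell)$. Replacing $p$ by its $\ell$-periodization costs $O(\ell^{-2})$. Consequently
$$\iint(\gamma^--p)(\operatorname{dist}(x,y))\,d\mu\,d\mu+\frac1\ell\sum_{m\ne0}\hat p(m/\ell)\,|\hat\mu(m)|^2=O(1/\ell),\tag{6}$$
where $\hat\mu(m)=\int e^{-2\pi imx/\ell}d\mu$. Both terms are nonnegative.

Lift $\mu$ periodically to $\mathbb R$. Let $\eta$ be a Schwartz function with $\hat\eta$ compactly supported in $(-1,1)$. By Cauchy–Schwarz, the second term in (6) gives $\eta*\mu\to\int\eta$ uniformly. Taking $\eta\ge0$ shows that local masses are uniformly bounded.

Let $\mu_\infty$ be a vague limit of arbitrary translates of minimizers as $\sigma\to\infty$. By the first term in (6), it is supported on a translate of $\mathbb Z$, with masses $m_j$, say. Since $\eta*\mu_\infty=\int\eta$, the $1$-periodic distribution $\sum(m_j-1)e^{-2\pi ij\xi}$ vanishes on $(-1,1)$. So every $m_j=1$.

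Choose a fixed $d_0>0$ such that $\gamma_\sigma(x)>\gamma_\sigma^-(0)$ for $|x|\le d_0$. Move all the mass in an interval of length $d_0$ to a single point, drawn at random from that mass. On average this preserves the interaction with the rest of $\mu$. It strictly lowers the internal energy unless the mass was already one atom. Thus $\mu$ consists of atoms at distances at least $d_0$.

Varying the masses shows that the potential $\gamma_\sigma^-*\mu$ equals $I_\sigma(\mu)/\ell\to e_0$ at every atom. An atom staying away from the limiting lattice would contradict (5). So all masses $m_i$ and gaps $d_i$ equal $1+o(1)$ uniformly, and $n/\ell\to1$.

*Step 3: convexity.* In these variables the energy is the self-energy plus
$$2\sum_i\sum_{k\ge1}m_im_{i+k}\,\gamma_\sigma(d_i+\dots+d_{i+k-1}),$$
with each pair counted once. At $m_i=d_i=1$, half the second derivative in a direction $(v,w)$ is at least
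$$A_1|v|^2-2A_2|v||w|+A_3|w|^2-o(1)(|v|^2+|w|^2).$$
Here we dropped the positive terms with $\gamma''(k)$, $k\ge2$, and
$$A_1=a_g-2\sum_{k\ge1}\gamma(k)\ge4(\beta-1)e^{-\beta},\qquad A_2=2\sum_{k\ge1}k|\gamma'(k)|\le4.02\,\beta e^{-\beta},$$
$$A_3=\gamma''(1)=2\beta(2\beta-1)e^{-\beta}.$$
For $\beta>5/2$ we have $A_1A_3\ge19.2\,\beta^2e^{-2\beta}>A_2^2$.

By Gaussian decay, strict convexity persists on $\{|m_i-1|,|d_i-1|\le c\}$, with $c>0$ independent of $\sigma$. On this set, subject to $\sum m_i=\sum d_i=\ell$, the minimizer is unique. It is therefore invariant under cyclic shifts, so it is an $n$-gon. The Hessian assertion follows too, and (5) gives $\mathcal AG>c_n$. ∎

For $\sigma$ in a bounded interval, only finitely many $n$ can be optimal. Each $c_n$ is analytic in $\sigma$, and the limits $g+(1-g)/n$ as $\sigma\to\infty$ are distinct. So the irregular $\sigma\ge\sigma_0$ form a discrete set.

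In Sections 2.2–2.4 we fix a large regular $\sigma$ and its optimal $n$. Constants may depend on $g$ and $\sigma$, but not on $r$ or $\delta$.

### 2.2 A matrix inequality

A general map has no well-defined local distribution of directions. It does have a local Gram matrix of derivatives, so we extend Lemma 5 to matrices.

For a real measure $\mu$ on $\mathbb T$ put $\Gamma^\mu_{jk}=\int e^{2i(j-k)\alpha}d\mu$, $0\le j,k\le D$. By the Carathéodory–Toeplitz theorem, every positive semidefinite Toeplitz matrix has this form with $\mu\ge0$. Below, "polynomial" means an even real trigonometric polynomial in $2\alpha$, and the *nodes* are $j\pi/n$, $0<j<n$.

**Lemma 6.** *There are $D\ge n$, a polynomial $H$ and a real quadratic form $q$ on Hermitian matrices of size $D+1$ such that:*

1. *$H(0)=G(0)/2$ and $H\le G$, with equality at the nodes;*
2. *$q(\Gamma^\mu)=\iint H(\alpha-\alpha')\,d\mu\,d\mu$, and $q$ is invariant under $\Gamma_{jk}\mapsto e^{2i(j-k)\alpha}\Gamma_{jk}$;*
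3. *if $\Gamma\succeq0$, then $q(\Gamma)\ge c_n\Gamma_{00}^2$, with equality exactly when $\Gamma$ is a multiple of the matrix of an $n$-gon.*

*Proof. Step 1: a kernel without harmonics divisible by $n$.* By Hermite interpolation in $\cos2\alpha$, choose $H_0$ of degree at most $n-1$ with $H_0(0)=G(0)/2$ and with the same value and derivative as $G$ at each node. Then $\mathcal AH_0=c_n$.

The function $V^*=(G-H_0)/\sin^2n\alpha$ is continuous away from $0$ and tends to $+\infty$ at $0$. By Lemma 5, $\mathcal AV^*$ has a positive lower bound. So for small $\eta>0$, the function $V_0=\min(V^*,1/\eta)-\eta$ has $\mathcal AV_0>0$. The function
$$V_0-\frac{\sin^2n\alpha}{n\sin^2\alpha}\,\mathcal AV_0$$
is annihilated by $\mathcal A$. It is at most $V^*-\eta$, with equality at the nodes.

Taking a Fejér mean gives a polynomial $V<V^*$ with $\mathcal AV=0$, as close to $V^*$ at the nodes as we wish. Put $H_1=H_0+V\sin^2n\alpha$, so that $\mathcal AH_1=c_n$. Fix $\kappa>0$ with $V+\kappa<V^*$.

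Take $D_1\ge\max(n,\deg H_1)$ and define
$$q_1(\Gamma)=c_n\Gamma_{00}^2+2\sum_{j=1}^{D_1}\hat H_1(j)|\Gamma_{j0}|^2 .$$
The sum involves only the vector $m(\Gamma)=(\Gamma_{j0})_{j\le D_1,\ n\nmid j}$. At the nodes, $H_1$ agrees with $G$ to first order and nearly to second order. The Hessian assertion of Lemma 5 therefore gives
$$q_1(\Gamma^\mu)-c_n\ge c\,|m(\Gamma^\mu)|^2\tag{7}$$
for probability measures $\mu$ with $n$ atoms near an $n$-gon.

*Step 2: matrices near an $n$-gon.* For now consider matrices of size $D_1+1$. Put $\tau(\Gamma)^2=\sum|\Gamma_{j+1,k+1}-\Gamma_{jk}|^2$ and, with sums over $0\le j\le D_1-n$,
$$P(\Gamma)=\frac{\sum\Gamma_{jj}\sum\Gamma_{j+n,j+n}-\big|\sum\Gamma_{j+n,j}\big|^2}{2(D_1-n+1)^2}.$$
Then $P\ge0$ if $\Gamma\succeq0$, and $P(\Gamma^\mu)=\iint\sin^2n(\alpha-\alpha')\,d\mu\,d\mu$.

Let $\mathcal U$ be a small open neighborhood of the $n$-gon matrices in $\{\Gamma\succeq0,\ \Gamma_{00}=1\}$. Let $\Gamma\in\mathcal U$ and $\theta=\tau+P$. We claim that $\Gamma=\Gamma^\mu+O(\theta)$ for a probability measure $\mu$ with $n$ atoms.

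Write $\Gamma_{jk}=(\xi_j,\xi_k)$. The vectors $\xi_0,\dots,\xi_{n-1}$ are nearly orthonormal, and $P$ is comparable to $\min_{\omega\in\mathbb C}\sum|\xi_{j+n}-\omega\xi_j|^2$. So every $\xi_j$ is within $O(\sqrt P)$ of their span. The orthogonal projections $\xi_j'$ onto this span have Gram matrix $\Gamma+O(P)$.

The map $\xi_k\mapsto\xi'_{k+1}$, $k<n$, preserves inner products up to $O(\theta)$. It is therefore within $O(\theta)$ of a unitary map $U$ of the span. For $j<D_1$ and $k<n$,
$$(\xi'_{j+1},U\xi_k)=\Gamma_{j+1,k+1}+O(\theta)=(U\xi_j',U\xi_k)+O(\theta).$$
Hence $\xi_j'=U^j\xi_0+O(\theta)$, and the spectral measure of $U$ at $\xi_0$ proves the claim. By compactness this measure is near an $n$-gon when $\mathcal U$ is small.

From (7) and Young's inequality we now obtain, with a smaller $c$,
$$q_1(\Gamma)-c_n\ge c\,|m(\Gamma)|^2-C(\tau^2+P^2)\qquad(\Gamma\in\mathcal U).\tag{8}$$
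Shrink $\mathcal U$ so that $CP\le\kappa/2$ on it.

*Step 3: all other matrices.* The probability measures with $\Gamma^\mu\notin\mathcal U$ form a compact set, on which $I>c_n$ because $\sigma$ is regular. Choose polynomials $V_i\uparrow V^*$ with $V+\kappa<V_i<V^*$. Then $H_0+V_i\sin^2n\alpha\uparrow G^-$ pointwise. By monotone convergence and compactness, one of these kernels, which we call $H$, satisfies $\iint H\,d\mu\,d\mu>c_n$ on the whole compact set. It has property 1.

By the Fejér–Riesz theorem,
$$H-H_1-\kappa\sin^2n\alpha=\Big|\sum_{j=0}^Db_je^{2ij\alpha}\Big|^2$$
for some $D\ge D_1$. Define
$$q=q_1+\kappa P+\sum_{j,k}b_j\bar b_k|\Gamma_{jk}|^2+A\tau^2 ,$$
where $q_1$ and $P$ use the upper left block and $\tau$ now uses the full matrix. Property 2 holds. For $\Gamma\succeq0$ the third term is nonnegative, by the Schur product theorem.

Suppose the upper left block is a positive multiple of an element of $\mathcal U$. For large $A$, (8) gives the inequality in property 3. Equality forces $m(\Gamma)=0$ and $P=\tau=0$, which characterizes $n$-gons.

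The remaining positive semidefinite matrices of trace one form a compact set. On its subset $\{\tau=0\}$ we have $q>c_n\Gamma_{00}^2$ by the choice of $H$. For large $A$ this strict inequality holds on the whole set. ∎

### 2.3 An exact decomposition of the energy

For a complex field $u$ consider the real patterns $v_\psi=\sqrt2\operatorname{Re}(e^{-i\psi}u)$. Write $\operatorname{av}$ for the average over $\psi$. Since $v_\psi^2=|u|^2+\operatorname{Re}(e^{-2i\psi}u^2)$,
$$Q(u)=\operatorname{av}Q_0(v_\psi),\qquad Q_0(v)=\tfrac23(g-1)\langle v^4\rangle+(2-g)\langle v^2K*v^2\rangle.\tag{9}$$
This identity depends on the coefficient $\frac12$ in (1).

Fix a smooth radial cutoff $0\le\chi\le1$ of compact support, equal to $1$ for $|k|\le2$. Define $v_<$ by the Fourier multiplier $\chi$. Then $v-v_<=\varrho*Lv$, where $\hat\varrho=(1-\chi)/(1-|k|^2)$. The kernel $\varrho$ is integrable and has all moments.

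Let $\varphi$ be a radial Schwartz probability density with compactly supported transform, dilated so that $\hat\varphi$ is supported in $|k|\le1/R$. The constant $R$ will be fixed below. With $Z=-(\partial_1+i\partial_2)^2$, define
$$\Gamma[v]_{jk}=\varphi*\big(Z^jv_<\cdot\overline{Z^kv_<}\big),\qquad0\le j,k\le D.$$
This matrix is positive semidefinite at every point.

**Lemma 7.** *For large $R$ there are a Schwartz kernel $d$ with $\hat d\ge0$ and a rotation-equivariant operator*
$$\mathcal T_0[v](x)=\int v(x+y_1)v(x+y_2)v(x+y_3)\,d\lambda(y),$$
*where $\lambda$ is a finite real measure with all moments, such that*
$$Q_0(v)=\langle q(\Gamma[v])\rangle+\langle v_<^2\,d*v_<^2\rangle+4\langle Lv\cdot\mathcal T_0[v]\rangle\tag{10}$$
*for every bounded real state with $\|Lv\|<\infty$. Moreover $\hat d(k_i+k_j)=0$ for all $i,j\in\mathbb Z_{2n}$, and $\hat\varphi(k_i+k_j)=0$ unless $k_i+k_j=0$.*

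*Proof.* By stationarity, each quartic form here depends only on its symmetrized symbol on quadruples of wavevectors with sum zero. Four unit vectors with sum zero have the form $k,-k,k',-k'$. Let $\alpha_1,\alpha_2$ be the angles of $k,k'$, and let $\alpha=\alpha_1-\alpha_2$. At such a quadruple the symbol of $Q_0$ is $G(\alpha)/3$.

Let $\Omega$ be the Hermitian part of the matrix $(e^{2i(j\alpha_1-l\alpha_2)})_{j,l}$. By Lemma 6, $q(\Omega)$ is a polynomial $H_2(\alpha)$. It is independent of $R$, and $H_2(0)=G(0)/2$. Summing over the three pairings, the symbol of $\langle q(\Gamma[v])\rangle$ is
$$\tfrac13\big[H(\alpha)+\big(\hat\varphi(k-k')^2+\hat\varphi(k+k')^2\big)H_2(\alpha)\big].$$
Let $\Delta(\alpha)/3$ be the first symbol minus the second. The function $\Delta$ is smooth, even and $\pi$-periodic.

For large $R$ we have $\Delta\ge0$. Indeed, where both $\hat\varphi$ terms vanish, $\Delta=G-H$. Where $|k-k'|\le1/R$,
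$$\Delta=\tfrac12G(0)\big(1-\hat\varphi(k-k')^2\big)+O(\alpha^2)\ge(cR^2-C)\alpha^2 .$$
We also require $1/R<2\sin(\pi/2n)$. Then $\Delta$ vanishes at $0$ and at all nodes.

Choose a smooth even $\vartheta\ge0$ on $\mathbb R/2\pi\mathbb Z$, vanishing near $\pi$, with $\vartheta(\alpha)+\vartheta(\pi-\alpha)=1$. Define the radial function $\hat d$ by $\hat d(k-k')=\vartheta(\alpha)\Delta(\alpha)$, and by $\hat d=0$ beyond radius $2$. The symbol of $\langle v_<^2\,d*v_<^2\rangle$ at our quadruple is then $\Delta/3$.

The form $Q_0(v_<)-\langle q(\Gamma[v])\rangle-\langle v_<^2\,d*v_<^2\rangle$ thus has a smooth, compactly supported symbol $\Psi(p_1,p_2,p_3)$. It vanishes whenever $p_1,p_2,p_3$ and $p_4=-p_1-p_2-p_3$ are all unit vectors.

On the torus $|p_1|=|p_2|=|p_3|=1$, with angles $\alpha_i$,
$$|p_4|^2-1=8\cos\frac{\alpha_1-\alpha_2}2\cos\frac{\alpha_2-\alpha_3}2\cos\frac{\alpha_3-\alpha_1}2 .\tag{11}$$
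At most two factors vanish at any point, and their differentials are independent. So on this torus $\Psi$ is smoothly divisible by $1-|p_4|^2$. Extend the quotient off the torus and apply Taylor's formula in the three radial variables. This gives
$$\Psi=\sum_{i=1}^4(1-|p_i|^2)\Psi_i,\qquad\Psi_i\in C_c^\infty .$$
Each summand contributes a term of the form $\langle Lv\cdot\mathcal T_0[v]\rangle$. So does $Q_0(v)-Q_0(v_<)$, because it contains a factor $v-v_<=\varrho*Lv$. Finally, take real parts and average over rotations, which leaves the other terms of (10) unchanged. ∎

Put $z=\sqrt r\,u$ and $\mathcal E(z)=r^2\big(F(u)-\frac1{2c_n}\big)$. Define
$$\mathcal T[u]=\sqrt2\operatorname{av}\big(e^{i\psi}\mathcal T_0[v_\psi]\big),\qquad \Phi(\Gamma)=\tfrac12q(\Gamma)-\Gamma_{00}+\frac1{2c_n}.$$
For $\Gamma\succeq0$, Lemma 6 gives $\Phi(\Gamma)\ge\frac{c_n}2(\Gamma_{00}-1/c_n)^2$. Equations (9) and (10) yield
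$$F(u)=\frac1r\|Lu\|^2+2\operatorname{Re}\langle\overline{Lu}\,\mathcal T[u]\rangle+\mathcal D(u)-Y(u),\tag{12}$$
where
$$\mathcal D(u)=\operatorname{av}\big\langle\Phi(\Gamma[v_\psi])+\tfrac12v_{\psi,<}^2\,d*v_{\psi,<}^2\big\rangle\ge0,\qquad Y(u)=\|u\|^2-\|u_<\|^2\in[0,C\|Lu\|^2].$$
Every planform of order $n$ has $\mathcal D=0$.

### 2.4 The energy to third order

For a planform $u_0$, let $\hat N(k)$ be the Fourier coefficients of $N[u_0]$, and set
$$S(u_0)=\sum_{|k|\ne1}\frac{|\hat N(k)|^2}{(1-|k|^2)^2}.$$

**Proposition 8.** *For small $\delta$, there is a real constant $t=t(g,\sigma)$ such that*
$$E_r=-\frac{r^2}{2c_n}-r^3\Big(\frac{t^2}{c_n}+\max S\Big)+o(r^3),$$
*where the maximum is over planforms of order $n$. Rescaled ground states are tight, and every limit is almost surely a planform of order $n$ that maximizes $S$.*

*Proof. Step 1: the upper bound.* Let $u_0$ be a planform. Differentiate (12) at $u_0$ in the direction of any plane wave. Since $\mathcal D$ is minimal at $u_0$, we obtain $L\mathcal T[u_0]=N[u_0]-u_0$. This determines $\mathcal T[u_0]$ off the unit circle.

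By (11), three unit vectors have a unit sum only if two of them are antipodal. The part of $\mathcal T_0[v_\psi]$ on the unit circle is therefore $tv_\psi$. By rotation equivariance, $t$ is real and independent of the mode, the signs and the phases. Hence
$$\|\mathcal T[u_0]\|^2=t^2/c_n+S(u_0).\tag{13}$$

Let $y$ be the trigonometric polynomial $-L^{-1}(\mathcal T[u_0]-tu_0)$. Put $u_r(x)=(u_0+ry)\big((1+rt/2)x\big)$. Then $Lu_r=-r\mathcal T[u_r]+O(r^2)$. The function $r\mapsto\mathcal D(u_r)$ is smooth and nonnegative on both sides of $r=0$ and vanishes there, so it is $O(r^2)$. Thus
$$F(u_r)=-r\|\mathcal T[u_0]\|^2+O(r^2).\tag{14}$$

*Step 2: the lower bound.* Let $u$ be any rescaled admissible state, so $|u|\le\delta/\sqrt r$. For a large constant $M$ put
$$u'=u\min(1,M/|u|),\qquad u''=u-u',\qquad w=\frac{Lu}r+\mathcal T[u'],\qquad\Xi=\|w\|^2+\frac{\mathcal D(u)}r .$$
We claim that, for small $r$,
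$$\|u''\|_2^2+\|u''\|_4^4\le Cr\,\Xi,\qquad\|u''\|_6^6\le C\delta^2\,\Xi.\tag{15}$$

The field $u_<$ is reproduced by convolution with a Schwartz function. So with $\varpi=C(1+|x|)^{-3}$,
$$|u_<|^2\le\varpi*\varphi*|u_<|^2=\varpi*\operatorname{av}\Gamma[v_\psi]_{00}.\tag{16}$$
Hence $|u_<|^2\le C_1+f$, where $C_1\ge1$, $f\ge0$ and $\|f\|^2\le C\mathcal D$. Take $M\ge1+\sqrt{2C_1}$. Then $f_1=(|u_<|-M+1)_+$ satisfies $f_1^2+f_1^4\le6f^2$.

Next, $u-u_<=r\varrho*w-r\varrho*\mathcal T[u']$, and the last term has modulus at most $1$ for small $r$. So $|u''|\le f_1+f_2$, where $f_2=r|\varrho*w|$ and $\|f_2\|\le Cr\|w\|$. Both $f_1$ and $f_2$ are at most $C\delta/\sqrt r$. These bounds imply (15).

The difference $\Theta=\mathcal T[u]-\mathcal T[u']$ is bounded by the convolution of $|u''|+|u''|^3$ with a finite measure. By (15),
$$\|\Theta\|_2^2\le C(r+\delta^2)\Xi,\qquad\|\Theta\|_1\le C\sqrt r\,(1+\Xi).$$
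Also $Y/r\le Cr(1+\Xi)$. Completing the square in (12) gives, for small $\delta$ and $r$,
$$\frac{F(u)}r=\Xi-\|\mathcal T[u']\|^2+2\operatorname{Re}\big\langle\overline{(w-\mathcal T[u'])}\,\Theta\big\rangle-\frac Yr\ \ge\ \frac\Xi2-\|\mathcal T[u']\|^2-C\sqrt r.\tag{17}$$

*Step 3: identification of limits.* Consider any sequence with $r\to0$ and $r\Xi\to0$. Then $\|Lu\|$, $\mathcal D(u)$ and $\|u''\|_4$ tend to zero. Local $H^2$ norms are bounded in mean square, so the sequence is tight.

A limit $u_0$ is also the limit of $u'$. It is bounded and solves $Lu_0=0$. On uniformly bounded sets of fields, $\Gamma[\cdot](0)$ and $\mathcal T[\cdot](0)$ are continuous. By Fatou's lemma, almost surely $\Phi(\Gamma[v_\psi](0))=0$ for all real patterns $v_\psi$ of $u_0$.

Fix such a realization. By Lemma 6, $\Gamma_{00}=\Gamma_{nn}=|\Gamma_{n0}|=1/c_n$. Equality in Cauchy–Schwarz gives $Z^nv_\psi=\omega v_\psi$ on an open set, with $|\omega|=1$. By analyticity this holds everywhere. So the bounded function $v_\psi$ is a trigonometric polynomial with spectrum in a regular $2n$-gon. Evaluating $\Gamma[v_\psi]$ shows that all $2n$ coefficients have squared modulus $1/(2nc_n)$.

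The spectra of $v_0$ and $v_{\pi/2}$ coincide, since otherwise $v_{\pi/4}$ would have $4n$ modes. Thus $u_0=\sum_{j\in\mathbb Z_{2n}}A_je^{ik_j\cdot x}$, and
$$|e^{-i\psi}A_j+e^{i\psi}\bar A_{j+n}|^2=\frac1{nc_n}\quad\text{for all }\psi .$$
Exactly one of $A_j,A_{j+n}$ is therefore nonzero, and $u_0$ has the form (2).

For ground states, (14) and (17) show that $\Xi$ is bounded, so this argument applies. Along a convergent sequence, stationarity and (13) give
$$\liminf F(u)/r\ge-t^2/c_n-\mathbb E\,S(u_0).$$
Comparison with (14) completes the proof. ∎

### 2.5 Selection of planform anisotropy

The next statement completes the proof of Theorem 1. In this section constants are uniform as $\sigma\to\infty$.

**Proposition 9.** *For large regular $\sigma$, every planform of the optimal order $n$ that maximizes $S$ is a half-circle planform.*

*Proof. Step 1: reduction to the signs.* A *triple* is a multiset $T=\{p_1,p_2,p_3\}$ of vectors $k_j$, not all equal and containing no antipodal pair. Let $k_T$ be its sum. Let $\nu_T=2$ if its entries are distinct, and $\nu_T=1$ otherwise. Put
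$$W_T=g-1+\frac{2-g}2\sum_{i<j}\hat K(p_i+p_j),\qquad\omega_T=\frac{\nu_T^2W_T^2}{(1-|k_T|^2)^2}.$$
The terms of $N[u_0]$ off the unit circle correspond to the triples with exactly two active entries. The term for $T$ has wavevector $k_T$ and modulus $(nc_n)^{-3/2}\nu_T|W_T|$.

Distinct triples may have the same sum, and we must bound the resulting cross terms. The minimal vanishing sums of at most six roots of unity are, up to rotation, the antipodal pair, the triangle, the pentagon and one sum of six terms [10]. Suppose $T\ne T'$ and $k_T=k_{T'}$. Then $T\cup(-T')$ does not split into three antipodal pairs. Three cases remain.

- It is the minimal six-term sum. There are $O(n)$ such pairs, with bounded weights.
- Both $T$ and $T'$ are equilateral triangles. There are $O(n^2)$ such pairs, with bounded weights.
- It splits into two triangles, each meeting both $T$ and $-T'$. Then each triple contains a pair at angle $2\pi/3$ and determines the other triple up to $O(1)$ choices. By (11), the sum of $\omega_T$ over all triples containing such a pair is $O(n\sum_jn^2/j^2)=O(n^3)$.

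Negation preserves $\omega_T$ and exchanges active and inactive vectors. So the triples with at least two active entries carry half of the total weight. Uniformly in the phases,
$$(nc_n)^3S(u_0)=\tfrac12\sum_T\omega_T-\mathcal L(s)+O(n^3),\qquad\mathcal L(s)=\sum_{T\text{ entirely active}}\omega_T .\tag{18}$$

*Step 2: the limiting chain.* Fix nonzero integers $a,b$ and let $T=\{k_{j+a},k_{j+b},-k_j\}$. Then (11) and Lemma 5 give
$$\omega_T=C_gn^4\Big(\frac{\nu_T^2(1-e_a-e_b)^2}{a^2b^2}+o(1)\Big),\qquad C_g=\frac{(1-g)^2}{4\pi^4},\qquad e_a=\frac{\gamma(a)}{2a_g}.$$
By (3), $a_g\ge8e^{-\beta}$, so $e_a\le e^{-\beta(a^2-1)}/16$.

For $s\in\{\pm1\}^{\mathbb Z}$ define
$$\mathcal H(s)=\sum_j\sum_{a,b\ne0}J(a,b)\,\mathbf 1[s_{j+a}=s_{j+b}\ne s_j],\qquad J(a,b)=(2-\delta_{ab})\frac{(1-e_a-e_b)^2}{a^2b^2}.$$
Call $s$ a *kink* if it has a finite, odd number of sign changes, and a *step* if it has exactly one. We show that steps are the only minimizers of $\mathcal H$ among kinks.

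For a kink, $X(d)=\#\{j:s_j\ne s_{j+d}\}-|d|$ is even in $d$, nonnegative and finitely supported. Moreover $X(1)>0$ unless $s$ is a step. We use
$$2\cdot\mathbf 1[s_{j+a}=s_{j+b}\ne s_j]=\mathbf 1[s_j\ne s_{j+a}]+\mathbf 1[s_j\ne s_{j+b}]-\mathbf 1[s_{j+a}\ne s_{j+b}].$$
It gives $\mathcal H(s)-\mathcal H(\text{step})=2\sum_{d\ge1}J_dX(d)$, where
$$J_d=\sum_{b\ne0}J(d,b)-\sum_{\substack{a+b=d\\ a,b\ne0}}\frac{(1-e_a-e_b)^2}{a^2b^2}.$$
If all $e_a$ were zero, partial fractions would give
$$J_d=\Big(\frac{2\pi^2}{3d^2}-\frac1{d^4}\Big)-\Big(\frac{2\pi^2}{3d^2}-\frac6{d^4}\Big)=\frac5{d^4}.$$

To bound the correction, put $\eta_a=1-(1-e_a)^2\le2e_a$. The number $1-(1-e_a-e_b)^2$ lies between $\max(\eta_a,\eta_b)$ and $\eta_a+\eta_b$. Hence
$$J_d\ge\frac5{d^4}-2\sum_{b\ne0}\frac{\eta_d+\eta_b}{d^2b^2}+2\sum_{0<|b|<d/2}\frac{\eta_b}{b^2(d-b)^2}.$$
Now use $(d-b)^{-2}+(d+b)^{-2}\ge2d^{-2}$, together with $d^2\eta_d\le\frac18$ and $\sum_{b\ge1}\eta_b\le0.126$. We obtain
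$$d^4J_d\ge5-\frac{2\pi^2}3d^2\eta_d-16\sum_{b\ge1}\eta_b>2 .$$
All couplings are ferromagnetic, so steps are the only minimizing kinks.

*Step 3: return to the circle.* For the half circle,
$$\mathcal L/(C_gn^4)\to\mathcal H(\text{step})<\infty .\tag{19}$$
To see this, list an active triple as $0\le j_1\le j_2\le j_3<n$. Up to reflection, $j_2-j_1\le j_3-j_2$. Put $a=n+j_1-j_3$ and $b=n+j_2-j_3$, so that $1\le a\le b\le n$. By (11), $\omega_T\le Cn^4/(a^2b^2)$, and at most $a$ triples share a given $(a,b)$. Since $\sum_{a\le b}a/(a^2b^2)<\infty$, dominated convergence gives (19).

Suppose that, along a sequence $\sigma\to\infty$, there are maximizers that are not half circles. By (18) and (19), they satisfy $\mathcal L/(C_gn^4)\le\mathcal H(\text{step})+o(1)$.

The positions of their sign changes are $n$-periodic, with an odd number per period. The terms $a=b=1$ show that this number is bounded. Along a subsequence, the sign changes in a period form finitely many clusters of fixed shapes whose mutual distances diverge. Each cluster defines a configuration on $\mathbb Z$ with $\mathcal H\ge J(1,1)>0$, and at least one cluster is a kink.

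All weights are nonnegative, so $\liminf\mathcal L/(C_gn^4)$ is at least the sum of the cluster energies. By Step 2 there is only one cluster, and it is a step. This is a contradiction. ∎

### 2.6 Pinwheel density in the large $n$ limit

Optimization may lock the phases $\phi_j$, so we cannot treat them as independent. We use spatial moments instead, as in Bourgain's derandomization method [11].

**Lemma 10.** *Take planforms of order $n\to\infty$ with arbitrary phases, normalized to $\|u\|=1$. Suppose that the empirical distributions of their active wavevectors converge to $\nu$. Then the associated states converge to the circular complex Gaussian field $u_\nu$ with spectral measure $\nu$.*

*Proof.* The spatial mean of a product of $m$ translates of $u$ and $\bar u$ is $n^{-m/2}$ times a sum of unimodular terms. The terms are indexed by $m$-tuples of wavevectors with sum zero.

By Mann's theorem [12], the ratios in a minimal vanishing sum of $l$ roots of unity have order dividing the product of the primes up to $l$. So there are $O_l(n)$ minimal sums of length $l$ among the $k_j$. A tuple containing a minimal block of length at least $3$ has at most $(m-1)/2$ blocks. Such tuples contribute $O_m(n^{-1/2})$.

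The remaining tuples split into antipodal pairs. Each pair joins a factor $u$ to a factor $\bar u$, and the phases $\phi_j$ cancel. Tuples with more than one pairing contribute $O_m(1/n)$. So the moments converge to those given by Wick's formula. Tightness follows from $Lu=0$ and $\|u\|=1$. ∎

Suppose that the covariance matrix $\operatorname{Cov}\nu$ is invertible. Almost surely, the zeros of $u_\nu$ are then nondegenerate and none lies on a given circle. Conditional on $u_\nu(0)=0$, the real and imaginary parts of $\nabla u_\nu(0)$ are independent, each with covariance $\frac12\operatorname{Cov}\nu$. As in [3], the Kac–Rice formula [13] gives
$$\lim_{h\to0}\rho_h(u_\nu)=\frac{\Lambda^2}{2\pi}\sqrt{\det\operatorname{Cov}\nu}=2\pi\sqrt{\det\operatorname{Cov}\nu}.\tag{20}$$
For the uniform measure on the circle this equals $\pi$. For the uniform measure on a half circle, $\operatorname{Cov}\nu=\operatorname{diag}(\frac12-\frac4{\pi^2},\frac12)$, and it equals $\sqrt{\pi^2-8}$.

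*Proof of Theorem 2.* Fix $h$. The continuous maps with a zero in $|x|\le h$ form a closed set $\mathcal Z$. Its interior $\mathcal Z^\circ$ contains every map with a nondegenerate zero in $|x|<h$. Both sets are invariant under rotations, and they have the same probability under $u_\nu$.

A stationary law on planforms is a mixture of uniform laws on orbit closures. By Theorem 1 and the portmanteau theorem, the limit points of $\mathbb P(z_r\in\mathcal Z)$ therefore lie between $\inf\mathbb P(u\in\mathcal Z^\circ)$ and $\sup\mathbb P(u\in\mathcal Z)$, where $u$ ranges over half-circle planforms of order $n$.

By Lemma 10, both bounds tend to $\mathbb P(u_\nu\in\mathcal Z)$ as $\sigma\to\infty$, with $\nu$ uniform on a half circle. Now apply (20). ∎

### 2.7 Broken permutation symmetry

*Proof of Theorem 3.* Fix $\sigma$, and let $B_*$ be the maximum of $B$ over planforms of order $n$. Using a planform as a competitor gives
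$$F(u)-\varepsilon B(u)\le-\varepsilon B_*+o(\varepsilon).$$
By (17), $F(u)\ge r\Xi/2-Cr$. By (15), $B(u)\le\|u\|_4^4\le C(1+r\Xi)$. Hence $r\Xi=O(\varepsilon)$ and $B(u)\ge B_*-o(1)$. Step 3 of Proposition 8 applies, and every limit is almost surely a planform that maximizes $B$.

For a planform, distinct unordered pairs of active wavevectors have distinct sums. Therefore
$$(nc_n)^2B=\text{const}+2\sum_{i,j\text{ active}}\hat K(k_i+k_j)=\text{const}'-\tfrac12\sum_{i,j\in\mathbb Z_{2n}}s_is_j\hat K(k_i-k_j).$$
Let $\hat s(m)=\frac1{2n}\sum_js_je^{-i\pi mj/n}$, so that $\sum_m|\hat s(m)|^2=1$. Maximizing $B$ means minimizing
$$\sum_m|\hat s(m)|^2\,\theta_\sigma(\pi m/n),\qquad\theta_\sigma(\xi)=\sum_{-n<j\le n}\hat K(k_j-k_0)e^{ij\xi}.$$

As $\sigma\to\infty$, $\theta_\sigma$ converges uniformly to $\theta(\xi)=\sum_j\gamma(j)e^{ij\xi}$. By Jacobi's product formula, $\theta$ has its unique minimum at $\xi=\pi$. Alternating signs, with one defect per half circle when $n$ is even, attain the value $\theta(\pi)+o(1)$.

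So maximizers of $B$ have $\hat s(m)\to0$ for each fixed $m$. Their active wavevectors become uniformly distributed on the full circle. The proof of Theorem 2 now applies, and (20) gives $\pi$. ∎

### 2.8 The amplitude bound is not attained

*Proof of Proposition 4.* Minimizers on a torus exist by the direct method, and they define admissible states. Conversely, a realization of an admissible state can be cut off near the boundary of a large square and periodized. The expected change in energy per area tends to zero. This proves convergence of the minimal energies.

In the rest of the proof, norms and $Q$ refer to integrals over $\mathbb R^2$. Identity (10) holds for these integrals as well. Combine it with Lemma 6, (16) and the inequality $|y_<|^4\ge|y|^4-4|y|^3|\varrho*Ly|$. For $y\in H^2(\mathbb R^2)$ we get
$$Q(y)\ge c\|y\|_4^4-\int|Ly|\,\big(\lambda'*|y|^3\big),\tag{21}$$
where $\lambda'$ is a finite positive measure with all moments.

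Let $z$ be a minimizer, extended periodically. Fix $x_0$ and put
$$\eta=(1+r|x-x_0|^2)^{-1},\qquad X_1=\|\eta^2Lz\|_2,\qquad X_2=\|\eta z\|_4^2,\qquad X_3=\|\eta^2z\|_2 .$$
Subtracting a small positive multiple of $z$ times the periodization of $\eta^4$ respects the amplitude bound. Hence, for $\varepsilon=0$,
$$\operatorname{Re}\int\Big(\overline{L(\eta^4z)}\,Lz-r\eta^4|z|^2+\eta^4\bar zN[z]\Big)\le0 .$$

The weight satisfies $|\nabla^j\eta|\le Cr^{j/2}\eta$ and $|\eta(x+y)/\eta(x)-1|\le C\sqrt r(1+|y|)^2$. Also $\|\eta^2\nabla z\|_2\le C(X_1+X_3)$. So the last term of the integral is $Q(\eta z)+O(\sqrt rX_2^2)$. Apply (21) to $\eta z$ and use $|z|\le\delta$. This gives
$$X_1^2+cX_2^2\le rX_3^2+C\sqrt r(X_1+X_3)X_1+C\delta(X_1+\sqrt rX_3)X_2+C\sqrt rX_2^2 .$$
For $\varepsilon>0$ there is a further term $C\varepsilon X_2^2$ on the right.

After decreasing $\delta_0$ if necessary, we conclude that $X_1^2+X_2^2\le CrX_3^2$ for small $r$ and $\varepsilon$. By Cauchy–Schwarz, $X_3^2\le Cr^{-1/2}X_2$. Hence $X_1,X_2\le C\sqrt r$, and the local elliptic estimate gives
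$$|z(x_0)|\le C\big(X_1+X_2^{1/2}\big)\le Cr^{1/4}.$$
For small $r$ the constraint is inactive, so $z$ solves the stationary equation. ∎

## 3 Discussion

Near onset and for large regular interaction range, the planforms found in [2] are optimal to leading order among all small-amplitude states of the plane. A discrete spectrum, equal spacing, equal amplitudes and the absence of antiparallel modes all follow from energy minimization.

Their degeneracy, however, ends at order $r^3$. A planform lowers its energy by exciting harmonics just off the critical circle, and this gain favors equal signs on neighboring directions. The optimum is the most anisotropic planform. Its limiting pinwheel density is the lowest value in the range calculated in [3], less than half of the measured value.

In this regime, then, the density $\pi$ cannot be attributed to global optimization of the permutation-symmetric model. It describes typical planforms, and a developmental process must reach and retain one of them. This is compatible with simulations that start from random maps and remain near $\pi$ [5], since the energy differences between planforms are of relative order $r$. Theorem 3 provides a second route to the observed value. With slightly broken permutation symmetry of the right sign, $\pi$ is the limiting density of the optimal maps themselves, with no averaging over signs or phases.

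Our results have definite limits. The limits are taken in the order onset, interaction range, resolution. We give no numerical value for $\sigma_0$, and we exclude the phase boundaries between different orders $n$. We do not claim that ground states at fixed $r>0$ are exactly quasiperiodic, or that the dynamics reaches them. It remains to be determined whether anisotropic domains invade typical planforms in very large systems, and on what time scale.

## References

1. M. Kaschube, M. Schnabel, S. Löwel, D. M. Coppola, L. E. White and F. Wolf, Universality in the evolution of orientation columns in the visual cortex, *Science* 330 (2010), 1113–1116.
2. F. Wolf, Symmetry, multistability, and long-range interactions in brain development, *Phys. Rev. Lett.* 95 (2005), 208701.
3. M. Kaschube, M. Schnabel and F. Wolf, Self-organization and the selection of pinwheel density in visual cortical development, *New J. Phys.* 10 (2008), 015009.
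4. M. Schnabel, M. Kaschube and F. Wolf, Pinwheel stability, pattern selection and the geometry of visual space, arXiv:0801.3832.
5. F. Wolf, K. E. Schmidt and W. Keil, Robustness of pinwheel stabilization by long-range interactions, arXiv:2612.45576.
6. G. Iooss and A. M. Rucklidge, On the existence of quasipattern solutions of the Swift–Hohenberg equation, *J. Nonlinear Sci.* 20 (2010), 361–394.
7. B. Braaksma, G. Iooss and L. Stolovitch, Proof of quasipatterns for the Swift–Hohenberg equation, *Comm. Math. Phys.* 353 (2017), 37–67.
8. H. Cohn and A. Kumar, Universally optimal distribution of points on spheres, *J. Amer. Math. Soc.* 20 (2007), 99–148.
9. P. Biane, J. Pitman and M. Yor, Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions, *Bull. Amer. Math. Soc.* 38 (2001), 435–465.
10. B. Poonen and M. Rubinstein, The number of intersection points made by the diagonals of a regular polygon, *SIAM J. Discrete Math.* 11 (1998), 135–156.
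11. J. Bourgain, On toral eigenfunctions and the random wave model, *Israel J. Math.* 201 (2014), 611–630.
12. H. B. Mann, On linear relations between roots of unity, *Mathematika* 12 (1965), 107–117.
13. J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.
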